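\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\it Proof:\/} }{\hfill {\it Q.E.D.}\par\medskip}
\newcommand{\He}{{\it He}}
\newcommand{\diag}{{\rm diag}}

\begin{document}

\title{\LARGE \bf Removing Controller Resets in ADT Switched Linear Systems with Actuator Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controller state resets are used to make output-feedback synthesis convex for saturated switched linear systems under average dwell-time (ADT) switching. This paper determines what is lost when resets are forbidden. Consider a plant with $n$ states and $N_p$ modes, and mode-dependent linear controllers with a deadzone loop. Fix the decay rate, gain parameter and disturbance level in the Lyapunov conditions. If the known linear matrix inequalities (LMIs) for reset controllers are feasible with jump factor $\mu$, then the same mode controllers, in suitable coordinates and with no reset, achieve the jump factor $\mu+\sqrt{\mu^2-1}$. With multiple quadratic Lyapunov functions and free controller order, reset-free synthesis is shown to be exactly an LMI problem, and order $N_pn$ suffices. With piecewise quadratic Lyapunov functions, a reset-free controller of order $N_pn$ retains the factor $\mu$. A family of unstable two-mode plants shows that $\mu+\sqrt{\mu^2-1}$ cannot be improved at any order with quadratic Lyapunov functions. Below order $2n$, it cannot be improved even in the underlying input-output inequality.
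\end{abstract}

\section{Introduction}
\label{Sec.Int}

Hybrid controllers combine continuous dynamics with jumps of the controller state. They are a natural choice for switched plants, where the controller changes with the active mode. A standard analysis tool for such loops is a family of Lyapunov functions that decay at rate $\lambda_0$ within each mode and grow by at most a factor $\mu$ at a switch. It gives stability and a weighted ${\cal L}_2$-gain bound when the average dwell time exceeds $\ln(\mu)/\lambda_0$ \cite{HesM99,Zhai01}. A converse stability theorem is given in \cite{DelT24}.

For dynamic output feedback, the condition at the switching instants is the main difficulty. When the controller state is continuous, the usual change of variables leaves bilinear matrix inequalities \cite{LuW04}. A reset that uses the plant state was proposed in \cite{LuWK06}. Yuan and Wu \cite{YuaW15} showed that a linear reset $x_k^+=\Delta_{ij}x_k$ of the controller state alone makes the problem convex; see \cite{He20} for discrete time. Wu and Yuan \cite{WuY26} recently extended this design to saturated actuators by means of a deadzone loop \cite{HuTZ06,Dai09}. They credit the reset with both convexity and reduced conservatism, and they point to the flexibility gained by letting $\Delta_{ij}$ depend on the old and the new mode.

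Related work concerns mainly stabilization. Stabilizing controllers for a fixed linear plant have realizations that remain stabilizing under arbitrary switching \cite{HesM02}. For switched plants under arbitrary switching, exact stabilizability conditions with controllers of possibly high order are given in \cite{BMM09}. The role of controller memory under state feedback is studied in \cite{ADG26}. To our knowledge, the literature contains no plant-independent bound on the advantage of resets in ADT performance synthesis, and no exact convex formulation of the reset-free problem.

This paper asks how much the reset matrices of \cite{WuY26} actually gain. The decay rate, the gain parameter and the disturbance level are held fixed, and designs are compared by their jump factors. For a plant with $n$ states and $N_p$ modes, there are four results.

First, the resets of any design from \cite{WuY26} can be deleted after an explicit change of controller coordinates. The jump factor becomes at most $\mu+\sqrt{\mu^2-1}$ (Theorem \ref{Thm1}). The dwell-time bound thus changes from $\ln(\mu)/\lambda_0$ to at most ${\rm arccosh}(\mu)/\lambda_0$, an increase of less than $\ln(2)/\lambda_0$ for every $n$ and $N_p$.

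Second, resets are not needed for convexity. With multiple quadratic Lyapunov functions, the existence of a reset-free controller of some order is equivalent to one system of LMIs, and order $N_pn$ suffices (Theorem \ref{Thm2}).

Third, a reset-free controller of order $N_pn$ keeps the original factor $\mu$ if piecewise quadratic Lyapunov functions are allowed (Theorem \ref{Thm3}).

Fourth, the constant $\mu+\sqrt{\mu^2-1}$ is sharp for every $n$ and $\mu>1$ (Theorem \ref{Thm4}). This holds at every controller order for quadratic Lyapunov functions, and at every order below $2n$ for the input-output inequality that these functions certify. For two modes, $2n$ is therefore the smallest order at which resets can always be removed without loss.

Regarding notation, $\mathbb{S}^n_+$ is the set of positive definite $n\times n$ matrices, $\He\{M\}=M+M^T$, and $\star$ marks a block determined by symmetry. The Euclidean and ${\cal L}_2$ norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\ell_m$ is the $m$th unit vector. Stacked column vectors are written $(x,x_k)$. Mode indices $i,j$ range over ${\bf I}[1,N_p]=\{1,\dots,N_p\}$.

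Section \ref{Sec.Pre} collects the tools. Section \ref{Sec.Main} states the problem and proves the three synthesis theorems. Section \ref{Sec.Ex} presents the extremal example, and Section \ref{Sec.Con} gives conclusions.

\section{Preliminaries}
\label{Sec.Pre}

Let $\sigma$ be a right-continuous piecewise constant signal with values in ${\bf I}[1,N_p]$, and let $N_\sigma(T,t)$ count its switches in $(t,T]$. It has average dwell time $\tau_a$ and chatter bound $N_0$ if
\begin{equation}
\label{ADT}
N_\sigma(T,t)\le N_0+\frac{T-t}{\tau_a},\qquad 0\le t\le T .
\end{equation}

For $t\ge1$ define the increasing function
\[
\phi(t)=t+\sqrt{t^2-1}=e^{{\rm arccosh}(t)} .
\]
For $\mu>1$ the ratio $\phi(\mu t)/\phi(t)$ decreases in $t$, since its logarithm has derivative $(t^2-\mu^{-2})^{-1/2}-(t^2-1)^{-1/2}$. It equals $\phi(\mu)$ at $t=1$ and tends to $\mu$ as $t\to\infty$.

The geometric mean of $X,Y\in\mathbb{S}^n_+$ is $X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$. It is the unique solution $\Gamma>0$ of $\Gamma X^{-1}\Gamma=Y$. It is monotone in both arguments and commutes with congruence transformations \cite[Ch.~4]{Bha07}.

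Let $J=\begin{bmatrix}I_n&0\end{bmatrix}^T$. The \emph{corners} of $P\in\mathbb{S}_+^{n+n_k}$ are $R=J^TP^{-1}J$ and $S=J^TPJ$. If $V$ is the quadratic form of $P$, then
\begin{equation}
\label{corners}
x^TSx=V(x,0),\qquad x^TR^{-1}x=\min_{x_k}V(x,x_k).
\end{equation}
Hence $S\ge R^{-1}$, and
\[
r(P):=\sqrt{\lambda_{\max}(RS)}=\max_{x\ne0}\left(\frac{x^TSx}{x^TR^{-1}x}\right)^{1/2}\ge1 .
\]
The next lemma is a form of Wielandt's inequality \cite[Sec.~7.4]{HorJ}.

\begin{lemma}
\label{Lem.W}
If $P_1,P_2\in\mathbb{S}_+^{n+n_k}$ satisfy $P_1\le\kappa P_2$ and $P_2\le\kappa P_1$, then $\phi(r(P_2))\le\kappa\,\phi(r(P_1))$.
\end{lemma}

\begin{proof}
Let $\|\Omega\|_P$ be the operator norm of $\Omega=\diag\{I_n,-I_{n_k}\}$ induced by $(\xi^TP\xi)^{1/2}$. The hypothesis gives $\|\Omega\|_{P_2}\le\kappa\|\Omega\|_{P_1}$, so it suffices to show that $\|\Omega\|_P=\phi(r(P))$. Both sides are invariant under block diagonal congruence of $P$. By a singular value decomposition, we may assume that the diagonal blocks of $P$ are identities and that its off-diagonal block is nonnegative and diagonal, with largest entry $g<1$. Then $r(P)=(1-g^2)^{-1/2}$ and $\|\Omega\|_P=\sqrt{(1+g)/(1-g)}=\phi(r(P))$.
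\end{proof}

\section{Reset-Free Control Synthesis}
\label{Sec.Main}

\subsection{Problem Statement}

As in \cite{WuY26}, the plant in mode $i=\sigma(t)$ is
\begin{equation}
\label{plant}
\begin{bmatrix}\dot x\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A_i&B_{1,i}&B_{2,i}\\ C_{1,i}&D_{11,i}&D_{12,i}\\ C_{2,i}&D_{21,i}&0\end{bmatrix}
\begin{bmatrix}x\\ w\\ {\rm sat}(u)\end{bmatrix},
\end{equation}
with state $x\in\mathbb{R}^n$, disturbance $w$, controlled output $z$ and measurement $y$. The $m$th input saturates at $\pm\bar u_m$, where $\bar u_m>0$. Throughout, a \emph{controller} of order $n_k$ means a system
\begin{equation}
\label{ctrl}
\begin{bmatrix}\dot x_k\\ u\end{bmatrix}=
\begin{bmatrix}A_{k,i}&B_{k1,i}&B_{k2,i}\\ C_{k,i}&D_{k1,i}&D_{k2,i}\end{bmatrix}
\begin{bmatrix}x_k\\ y\\ p\end{bmatrix},
\qquad x_k^+=\Delta_{ij}x_k\ \mbox{ at a switch from $i$ to $j$},
\end{equation}
with constant matrices, $x_k\in\mathbb{R}^{n_k}$ and $p={\rm dz}(u)=u-{\rm sat}(u)$. It is \emph{reset-free} if every $\Delta_{ij}$ is the identity.

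Fix $\lambda_0,\gamma,s>0$ and put $\xi=(x,x_k)$. After substituting ${\rm sat}(u)=u-p$, the quantities $\dot\xi,u,z$ in mode $i$ are linear functions of $(\xi,p,w)$. We say that $P_i>0$, or its form $V_i(\xi)=\xi^TP_i\xi$, \emph{certifies mode $i$} if there are a diagonal $U_i>0$ and a matrix $H_i$ such that
\begin{gather}
2\xi^TP_i\dot\xi+\lambda_0V_i+\gamma^{-2}\|z\|^2-\|w\|^2+2p^TU_i^{-1}(u-H_i\xi-p)<0
\quad\forall\,(\xi,p,w)\ne0, \label{flow}\\
\begin{bmatrix}\bar u_m^2/s^2&\ell_m^TH_i\\ \star&P_i\end{bmatrix}\ge0\quad\forall\,m. \label{incl}
\end{gather}
A \emph{quadratic certificate with jump factor} $\mu>1$ consists of such a form for each mode, with
\begin{equation}
\label{jump}
V_j(x,\Delta_{ij}x_k)\le\mu V_i(x,x_k),\qquad i\ne j .
\end{equation}
The LMIs of \cite[Theorem 1]{WuY26} are (\ref{flow})--(\ref{jump}) for $n_k=n$, after a change of variables. For a reset-free controller, (\ref{jump}) reads $P_j\le\mu P_i$.

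Two simple operations will be used repeatedly.
\begin{itemize}
\item \emph{Perturbation.} If $P_i$ certifies mode $i$, so does every nearby matrix. Indeed, shrinking $H_i$ slightly preserves (\ref{flow}) and makes (\ref{incl}) strict.
\item \emph{Padding.} If decoupled states $\dot\zeta=-\lambda_0\zeta$ are appended to the controller, then $V_i+\zeta^TY\zeta$ certifies mode $i$ for any $Y>0$.
\end{itemize}

Condition (\ref{flow}) implies $\He\{U_i^{-1}(D_{k2,i}-I)\}<0$, which makes the deadzone loop well posed \cite{HuTZ06,Dai09}. If $V_i\le s^2$, then (\ref{incl}) gives $|\ell_m^TH_i\xi|\le\bar u_m$, so the last term in (\ref{flow}) is nonnegative at $p={\rm dz}(u)$. Hence there is $\beta>0$ such that, along mode $i$,
\begin{equation}
\label{diss}
\dot V_i+\lambda_0V_i+\gamma^{-2}\|z\|^2-\|w\|^2\le-\beta\,(\|p\|^2+\|w\|^2)
\quad\mbox{whenever } V_i\le s^2 .
\end{equation}
A \emph{piecewise quadratic certificate} is a family of positive definite functions, each a maximum of finitely many quadratic forms, that satisfies (\ref{jump}) and satisfies (\ref{diss}) with $\beta=0$ for almost all $t$. Both kinds of certificate give the same guarantees, by the argument of \cite{HesM99,Zhai01}. We record them with their dependence on $N_0$, which the statement in \cite{WuY26} omits.

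\begin{lemma}
\label{Lem.ADT}
Suppose a controller has a quadratic or piecewise quadratic certificate with jump factor $\mu$, and write $V(t)=V_{\sigma(t)}(\xi(t))$. Let (\ref{ADT}) hold with $\tau_a>\ln(\mu)/\lambda_0$, and let $\mu^{N_0}(V(0)+\|w\|_2^2)<s^2$. Then $V(t)<s^2$ for all $t$, the state decays exponentially when $w=0$, and
\[
\int_0^\infty e^{-\lambda_0t}\|z\|^2dt\le\mu^{N_0}\gamma^2\left(V(0)+\|w\|_2^2\right).
\]
If $\xi(0)=0$, then for all $T\ge0$
\begin{equation}
\label{IO}
\int_0^Te^{\lambda_0t}\mu^{-N_\sigma(t,0)}\left(\|z\|^2-\gamma^2\|w\|^2\right)dt\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho(t)=e^{\lambda_0t}\mu^{-N_\sigma(t,0)}$. The product $\rho V$ does not increase at switches. If $V\le s^2$ on $[0,T)$, then (\ref{diss}) gives
\begin{equation}
\label{int}
\rho(T)V(T)+\gamma^{-2}\int_0^T\rho\|z\|^2dt\le V(0)+\int_0^T\rho\|w\|^2dt .
\end{equation}
By (\ref{ADT}), $\rho(t)/\rho(T)\le\mu^{N_0}e^{-\lambda(T-t)}$ with $\lambda=\lambda_0-\ln(\mu)/\tau_a>0$. Thus $V(T)<s^2$, and by right continuity (\ref{int}) holds for all $T$. Exponential decay and (\ref{IO}) follow. For the remaining bound, multiply (\ref{int}) by $\lambda_0e^{-\lambda_0T}$, integrate over $T\ge0$, and use $\mu^{-N_0}e^{-\lambda_0t}\le\mu^{-N_\sigma(t,0)}\le1$.
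\end{proof}

Inequality (\ref{IO}) does not mention a Lyapunov function. We say that a controller has \emph{input-output factor} $\mu$ if, for each $T$ and each signal with at most one switch, (\ref{IO}) holds for all solutions with $\xi(0)=0$ and $\sup_t\|w(t)\|$ sufficiently small. By Lemma \ref{Lem.ADT}, either kind of certificate implies this property with the same factor.

The problem is to find which factors reset-free controllers can achieve, for the same $\lambda_0,\gamma,s$, when a controller with resets has a quadratic certificate with jump factor $\mu$.

\subsection{Synthesis conditions with resets}

We first restate the conditions of \cite{WuY26} in a form that covers every controller order. Omitting the mode index, define
\begin{align*}
{\bf X}&=\begin{bmatrix}R&I\\ I&S\end{bmatrix}, &
{\bf A}&=\begin{bmatrix}AR+B_2\hat C&A+B_2\hat D_1C_2\\ \hat A&SA+\hat B_1C_2\end{bmatrix},\\
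{\bf B}_0&=\begin{bmatrix}B_2(\hat D_2-U)\\ \hat B_2\end{bmatrix}, &
{\bf B}_1&=\begin{bmatrix}B_1+B_2\hat D_1D_{21}\\ SB_1+\hat B_1D_{21}\end{bmatrix},\\
{\bf C}_0&=\begin{bmatrix}\hat C&\hat D_1C_2\end{bmatrix}, &
{\bf C}_1&=\begin{bmatrix}C_1R+D_{12}\hat C&C_1+D_{12}\hat D_1C_2\end{bmatrix}.
\end{align*}
Let ${\cal F}_i$ be the set of symmetric pairs $(R,S)$ for which the following LMIs, with the data of mode $i$, are solvable in a diagonal $U>0$ and the hatted matrices:
\begin{gather}
\begin{bmatrix}
\He\{{\bf A}\}+\lambda_0{\bf X}&\star&\star&\star\\
{\bf B}_0^T+{\bf C}_0-\hat H&\He\{\hat D_2-U\}&\star&\star\\
{\bf B}_1^T&D_{21}^T\hat D_1^T&-I&\star\\
{\bf C}_1&D_{12}(\hat D_2-U)&D_{11}+D_{12}\hat D_1D_{21}&-\gamma^2I
\end{bmatrix}<0, \label{LMI1}\\
{\bf X}>0,\qquad
\begin{bmatrix}\bar u_m^2/s^2&\ell_m^T\hat H\\ \star&{\bf X}\end{bmatrix}\ge0\quad\forall\,m. \label{LMI2}
\end{gather}
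These are the single-mode LMIs of \cite{WuY26}. The next lemma uses the change of variables of \cite{SGC97,Dai09,WuY26}.

\begin{lemma}
\label{Lem.mode}
Let $P\in\mathbb{S}_+^{n+n_k}$ have corners $(R,S)$ with $S>R^{-1}$. Then $P$ certifies mode $i$ for some controller matrices of order $n_k$ if and only if $(R,S)\in{\cal F}_i$.
\end{lemma}

\begin{proof}
Let $N$ and $M$ be the upper right blocks of $P$ and $P^{-1}$. The matrix $Z=\begin{bmatrix}P^{-1}J&J\end{bmatrix}$ satisfies $Z^TPZ={\bf X}>0$, so it has full column rank and $n_k\ge n$. Set $\hat H=HZ$ and
\begin{equation}
\label{cov}
\begin{split}
\begin{bmatrix}\hat A&\hat B_1&\hat B_2\\ \hat C&\hat D_1&\hat D_2\end{bmatrix}
&=\begin{bmatrix}SAR&0&-SB_2U\\0&0&0\end{bmatrix}\\
&\quad+\begin{bmatrix}N&SB_2\\0&I\end{bmatrix}
\begin{bmatrix}A_k&B_{k1}&B_{k2}\\ C_k&D_{k1}&D_{k2}\end{bmatrix}
\begin{bmatrix}M^T&0&0\\ C_2R&I&0\\0&0&U\end{bmatrix}.
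\end{split}
\end{equation}
For $\xi=Z\eta$ and $p=Uq$, substitution gives
\begin{align*}
Z^TP\dot\xi&={\bf A}\eta+{\bf B}_0q+{\bf B}_1w,\qquad
u={\bf C}_0\eta+\hat D_2q+\hat D_1D_{21}w,\\
z&={\bf C}_1\eta+D_{12}(\hat D_2-U)q+(D_{11}+D_{12}\hat D_1D_{21})w .
\end{align*}
Thus (\ref{flow}) implies (\ref{LMI1}) by a Schur complement, and (\ref{incl}) implies (\ref{LMI2}) by congruence. This proves necessity.

If $n_k=n$, then $Z$ is invertible, and so are $M$ and $N$ because $MN^T=I-RS$. The steps above can then be reversed. If $n_k>n$, let $Y$ be the lower right block of $P$. Since $NY^{-1}N^T=S-R^{-1}>0$, the matrix $N$ has rank $n$. Let the columns of $N_\perp$ be a basis of $\ker N$. In the controller basis $\begin{bmatrix}Y^{-1}N^T&N_\perp\end{bmatrix}$, the matrix $P$ becomes $\diag\{P^0,N_\perp^TYN_\perp\}$, where $P^0\in\mathbb{S}_+^{2n}$ has the same corners. Apply the case $n_k=n$ to $P^0$, and pad.
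\end{proof}

The reset matrices can be eliminated. For controller elimination in discrete-time reset synthesis, see \cite{He20}.

\begin{lemma}
\label{Lem.reset}
Let $\mu>1$. A controller of some order, with resets allowed, has a quadratic certificate with jump factor $\mu$ if and only if there are matrices with
\begin{equation}
\label{RS}
(R_i,S_i)\in{\cal F}_i,\qquad R_j\le\mu R_i,\qquad S_j\le\mu S_i\qquad\forall\,i,j .
\end{equation}
In that case a controller of order $n$ has a quadratic certificate with some jump factor $\mu'\in(1,\mu)$.
\end{lemma}

\begin{proof}
Take a certificate with corners $(R_i,S_i)$. By (\ref{corners}) and (\ref{jump}), $S_j\le\mu S_i$ and $R_j^{-1}\le\mu R_i^{-1}$. By padding and perturbation, the form $V_i+\|\zeta\|^2+\epsilon\|x-\zeta\|^2$, with $\zeta\in\mathbb{R}^n$, certifies mode $i$ for small $\epsilon>0$. Its corners $(\tilde R_i,\tilde S_i)$ satisfy
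\[
\tilde S_i=S_i+\epsilon I\ >\ R_i^{-1}+\tfrac{\epsilon}{1+\epsilon}I=\tilde R_i^{-1}.
\]
By Lemma \ref{Lem.mode} they lie in ${\cal F}_i$. They satisfy the inequalities in (\ref{RS}) strictly, hence also with some $\mu'\in(1,\mu)$.

It remains to obtain from (\ref{RS}) a controller of order $n$ with the same factor. By Lemma \ref{Lem.mode}, there are mode controllers certified by
\[
V_i(x,x_k)=x^TR_i^{-1}x+(x-x_k)^T(S_i-R_i^{-1})(x-x_k).
\]
For fixed $x_k$, the function $x\mapsto\mu V_i(x,x_k)-x^TR_j^{-1}x$ is nonnegative. Its quadratic part has matrix $\mu S_i-R_j^{-1}\ge S_j-R_j^{-1}>0$, and its minimizer is $\Delta_{ij}x_k$ with
\[
\Delta_{ij}=\mu(\mu S_i-R_j^{-1})^{-1}(S_i-R_i^{-1}).
\]
The function is therefore at least $(x-\Delta_{ij}x_k)^T(S_j-R_j^{-1})(x-\Delta_{ij}x_k)$, which is (\ref{jump}).
\end{proof}

In particular, (\ref{RS}) is feasible exactly when the LMIs of \cite[Theorem 1]{WuY26} are, and the matrices $R_i,S_i$ of any solution of those LMIs satisfy (\ref{RS}).

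\subsection{Synthesis conditions without resets}

The first theorem removes the resets without raising the order.

\begin{theorem}
\label{Thm1}
Suppose (\ref{RS}) holds with $\mu>1$. Let $c\ge1$ satisfy $S_i\ge c^2R_i^{-1}$ for all $i$; the value $c=1$ is always allowed. Then a reset-free controller of order $n$ has a quadratic certificate with jump factor
\begin{equation}
\label{kappa}
\kappa=\frac{\phi(\mu c)}{\phi(c)}\le\mu+\sqrt{\mu^2-1}.
\end{equation}
It is constructed as follows.
\begin{itemize}
\item Take any mode controllers of order $n$ that are certified by matrices with corners $(R_i,S_i)$, for instance those of \cite{WuY26}. Let $N_i$ be the upper right blocks of these matrices.
\item Compute $\Gamma_i=S_i\#(S_i-R_i^{-1})$, and rewrite controller $i$ in the coordinates $\tilde x_k=\Gamma_i^{-1}N_ix_k$.
\item Keep $\tilde x_k$ continuous at every switch.
\end{itemize}
\end{theorem}

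\begin{proof}
By a Schur complement, $N_i$ is invertible and the lower right block of the original Lyapunov matrix is $N_i^T(S_i-R_i^{-1})^{-1}N_i$. Since $\Gamma_iS_i^{-1}\Gamma_i=S_i-R_i^{-1}$, this matrix becomes
\[
P_i=\begin{bmatrix}S_i&\Gamma_i\\ \Gamma_i&S_i\end{bmatrix}
\]
in the new coordinates. It still certifies mode $i$, so only $P_j\le\kappa P_i$ has to be proved.

For $R,S>0$ with $S>R^{-1}$, define
\[
\Phi(R,S)=S+S\#(S-R^{-1}).
\]
The map $\Phi$ is monotone in both arguments, because the geometric mean and $R\mapsto-R^{-1}$ are monotone. We claim that
\begin{gather}
S_i-\Gamma_i=\Phi(S_i,R_i)^{-1}, \label{id1}\\
\Phi(\mu R_i,\mu S_i)\le\kappa\,\Phi(R_i,S_i),\qquad
\Phi(\mu S_i,\mu R_i)\le\kappa\,\Phi(S_i,R_i). \label{id2}
\end{gather}
Under $(R,S)\mapsto(\Theta^{-1}R\Theta^{-T},\Theta^TS\Theta)$, the matrix $\Phi(R,S)$ transforms like $S$, and $\Phi(S,R)$ transforms like $R$. Each claim involves only one mode. We may therefore check it in balanced coordinates \cite{MusG91}, where $R_i=S_i=\diag\{d_1,\dots,d_n\}$ and $d_l\ge c$. There $S_i\pm\Gamma_i$ is diagonal with entries
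\[
d_l\pm\sqrt{d_l^2-1}=\phi(d_l)^{\pm1},
\]
which gives (\ref{id1}). The inequalities (\ref{id2}) reduce to $\phi(\mu d_l)\le\kappa\phi(d_l)$. They hold because $\phi(\mu t)/\phi(t)$ is decreasing, which also gives the inequality in (\ref{kappa}).

Monotonicity, (\ref{RS}) and (\ref{id2}) now yield
\begin{align*}
S_j+\Gamma_j&=\Phi(R_j,S_j)\le\Phi(\mu R_i,\mu S_i)\le\kappa(S_i+\Gamma_i),\\
(S_i-\Gamma_i)^{-1}&=\Phi(S_i,R_i)\le\Phi(\mu S_j,\mu R_j)\le\kappa(S_j-\Gamma_j)^{-1}.
\end{align*}
Inverting the second line gives $S_j-\Gamma_j\le\kappa(S_i-\Gamma_i)$. The orthogonal matrix $\frac1{\sqrt2}\left[\begin{smallmatrix}I&I\\ I&-I\end{smallmatrix}\right]$, which does not depend on the mode, transforms $P_i$ into $\diag\{S_i+\Gamma_i,S_i-\Gamma_i\}$. Hence $P_j\le\kappa P_i$.
\end{proof}

Theorem \ref{Thm1} is a bound valid for all plants. The next theorem decides exactly which jump factors are achievable for a given plant. Let $E_0,\dots,E_{N_p}$ be the block columns, each of width $n$, of the identity matrix of size $(N_p+1)n$.

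\begin{theorem}
\label{Thm2}
Let $\kappa>1$. A reset-free controller of some order has a quadratic certificate with jump factor $\kappa$ if and only if there are $(R_i,S_i)\in{\cal F}_i$ and $G_i\in\mathbb{S}_+^{(N_p+1)n}$ such that, for all $i,j$,
\begin{equation}
\label{Gram}
E_0^TG_iE_0=S_i,\qquad
E_i^TG_i=\begin{bmatrix}I&R_1&\cdots&R_{N_p}\end{bmatrix},\qquad
G_j\le\kappa G_i .
\end{equation}
In that case a controller of order $N_pn$ is constructed as follows.
\begin{itemize}
\item Compute $P_i=Z^{-T}G_iZ^{-1}$, where
\[
Z=\begin{bmatrix}I_n&\begin{bmatrix}R_1&\cdots&R_{N_p}\end{bmatrix}\\ 0&I_{N_pn}\end{bmatrix}.
\]
\item Recover controller $i$ from $P_i$ and the solution of (\ref{LMI1})--(\ref{LMI2}), as in the proof of Lemma \ref{Lem.mode}.
\end{itemize}
\end{theorem}

\begin{proof}
For sufficiency, note that $J=E_0=ZE_0$, so $J^TP_iJ=S_i$. The second equation in (\ref{Gram}) says $G_iE_i=Z^TJ$, that is, $P_iZE_i=J$. Hence $J^TP_i^{-1}J=J^TZE_i=R_i$. By Lemma \ref{Lem.mode}, $P_i$ certifies mode $i$ for suitable controller matrices. Since $Z$ is common to all modes, $G_j\le\kappa G_i$ gives $P_j\le\kappa P_i$.

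For necessity, let a reset-free controller have a certificate with $P_j\le\kappa P_i$. We first arrange that
\[
Z=\begin{bmatrix}J&P_1^{-1}J&\cdots&P_{N_p}^{-1}J\end{bmatrix}
\]
has full column rank. Pad the controller with $N_p$ blocks of $n$ states, and replace $P_i$ by $\diag\{P_i+\epsilon I,I\}$ with $\epsilon>0$ small. These matrices certify the modes, and now $P_j<\kappa P_i$ because $\kappa>1$. Let $J_i$ embed $\mathbb{R}^n$ as the $i$th appended block. Replace $P_i^{-1}$ by $P_i^{-1}+\epsilon'\He\{J_iJ^T\}$. For small $\epsilon'>0$ we still have a certificate with jump factor $\kappa$. This step adds $\epsilon'J_i$ to $P_i^{-1}J$, so the appended rows of $Z$ are $\begin{bmatrix}0&\epsilon'I_{N_pn}\end{bmatrix}$. Thus $Z$ has full column rank.

Let $(R_i,S_i)$ be the corners of the modified $P_i$, and put $G_i=Z^TP_iZ>0$. Then $G_j\le\kappa G_i$, $E_0^TG_iE_0=S_i$, and
\[
E_i^TG_i=(P_i^{-1}J)^TP_iZ=J^TZ=\begin{bmatrix}I&R_1&\cdots&R_{N_p}\end{bmatrix}.
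\]
The principal submatrix of $G_i$ on blocks $0$ and $i$ is $\left[\begin{smallmatrix}S_i&I\\ I&R_i\end{smallmatrix}\right]$, so $S_i>R_i^{-1}$. Lemma \ref{Lem.mode} gives $(R_i,S_i)\in{\cal F}_i$.
\end{proof}

\begin{remark}
For fixed $\lambda_0,\kappa,s$, conditions (\ref{LMI1}), (\ref{LMI2}) and (\ref{Gram}) are affine in all unknowns and in $\gamma^2$. One semidefinite program therefore gives the infimal $\gamma$ that a quadratic certificate allows, over reset-free controllers of all orders. The usual approach applies a different congruence in each mode, which makes $P_j\le\kappa P_i$ nonlinear in the new variables. Here a single larger congruence contains all of them.
\end{remark}

The loss in (\ref{kappa}) disappears if the higher order is combined with piecewise quadratic functions. In the construction below, inactive controllers track the active one, an idea familiar from bumpless transfer \cite{GraA96}. No lower bound on the time between switches is needed.

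\begin{theorem}
\label{Thm3}
Suppose (\ref{RS}) holds with $\mu>1$. Then a reset-free controller of order $N_pn$ has a piecewise quadratic certificate with the same jump factor $\mu$. It is constructed as follows.
\begin{itemize}
\item By Lemma \ref{Lem.reset}, take a controller of order $n$ with resets $\Delta_{ij}$ and a quadratic certificate $V_i$ with jump factor $\mu'<\mu$.
\item Use the state $(\zeta_1,\dots,\zeta_{N_p})$ with $\zeta_j\in\mathbb{R}^n$. In mode $i$, run controller $i$ on $\zeta_i$ to generate $u$, and set
\begin{equation}
\label{bank}
\dot\zeta_j=\alpha(\Delta_{ij}\zeta_i-\zeta_j),\qquad j\ne i,
\end{equation}
where $\alpha$ is a sufficiently large constant that does not depend on $\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $v_j=V_j(x,\zeta_j)$, $\bar v=\max_jv_j$ and
\[
W_i=\max\{v_i,\ \bar v/\mu\}.
\]
Since $\bar v/\mu\le W_i\le\bar v$, each $W_i$ is positive definite and $W_j\le\mu W_i$.

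Consider mode $i$ at a time when $W_i\le s^2$. The pair $(x,\zeta_i)$ obeys the original closed-loop equations and $v_i\le s^2$, so $v_i$ satisfies (\ref{diss}). At almost every time, the derivative of a maximum of finitely many absolutely continuous functions equals that of any function attaining the maximum. If $W_i=v_i$, the required inequality therefore follows from (\ref{diss}).

Otherwise $W_i=v_j/\mu$ for some $j\ne i$. Let $\eta=(x,\zeta_j)$ and $\eta'=(x,\Delta_{ij}\zeta_i)$. Then
\[
\dot\eta=J\dot x+\alpha(\eta'-\eta),\qquad V_j(\eta')\le\mu'v_i\le\frac{\mu'}{\mu}V_j(\eta).
\]
The Cauchy--Schwarz inequality for $P_j$ gives
\[
\dot W_i\le\frac2\mu\,\eta^TP_jJ\dot x-2\alpha\left(1-\sqrt{\mu'/\mu}\right)W_i .
\]
With $h=(\|p\|^2+\|w\|^2)^{1/2}$, inequality (\ref{diss}) gives $\gamma^{-2}\|z\|^2-\|w\|^2\le-\dot v_i-\beta h^2$. The derivatives $\dot x$ and $\dot\zeta_i$ are linear in $(x,\zeta_i,p,w)$ and do not involve $\alpha$. Hence there is a constant $K$, independent of $\alpha,i,j$, such that
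\[
\frac2\mu\,\eta^TP_jJ\dot x-\dot v_i\le K\left(W_i+h\sqrt{W_i}\right)\le\left(K+\frac{K^2}{4\beta}\right)W_i+\beta h^2 .
\]
Adding these bounds yields
\[
\dot W_i+\lambda_0W_i+\gamma^{-2}\|z\|^2-\|w\|^2\le
\left[\lambda_0+K+\frac{K^2}{4\beta}-2\alpha\left(1-\sqrt{\mu'/\mu}\right)\right]W_i .
\]
The bracket is negative for large $\alpha$.
\end{proof}

\section{An Extremal Example}
\label{Sec.Ex}

This section shows that the constant in Theorem \ref{Thm1} cannot be reduced, and that for two modes the order in Theorem \ref{Thm3} cannot be reduced either.

Fix $n\ge1$, $\lambda_0>0$, $\mu>1$, $c>1$ and $\epsilon\in(0,1)$. For $i=1,2$ define
\[
c_1=c,\quad c_2=\mu c,\quad b=\sqrt{2\mu c+\lambda_0},\quad
f_i=\sqrt{b^2+c_i^2-1},\quad a_i=bf_i-(1+\epsilon)c_i .
\]
Take $\gamma=1$, any saturation levels, and the two-mode plant
\begin{equation}
\label{ex}
\begin{aligned}
\dot x&=(a_i-\lambda_0/2)\,x+w_1+f_iw_2+b\,{\rm sat}(u),\\
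z&=\bigl(x,\ f_ix+{\rm sat}(u)\bigr),\qquad y=bx+w_2,
\end{aligned}
\end{equation}
where $x,u,w_1,w_2\in\mathbb{R}^n$ and $w=(w_1,w_2)$. Both modes are controllable and observable. Both are exponentially unstable, since $a_i>b^2-2\mu c=\lambda_0$.

\begin{theorem}
\label{Thm4}
Let $1<\kappa<\phi(\mu c)/\phi(c)$. For all sufficiently small $\epsilon>0$, the plant (\ref{ex}) has the following properties.
\begin{enumerate}
\item[(i)] For all sufficiently small $s>0$, condition (\ref{RS}) holds with $R_i=S_i=c_iI$.
\item[(ii)] For every $s>0$, no reset-free controller of any order has a quadratic certificate with jump factor $\kappa$.
\item[(iii)] No reset-free controller of order $n_k<2n$ has input-output factor $\kappa$.
\end{enumerate}
Every $\kappa\in(1,\mu+\sqrt{\mu^2-1})$ is covered by taking $c$ close enough to $1$.
\end{theorem}

\begin{proof}
Put
\[
\theta=\phi(1+\epsilon),\qquad \delta=\frac{2(1-\theta^{-2})}{1-\theta/c}.
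\]
As $\epsilon\to0$ we have $\theta\to1$ and $\delta\to0$. Take $\epsilon$ so small that $\theta<c$, $\delta<1$ and
\begin{equation}
\label{choice}
(1-\delta)\,\phi(\mu c/\theta)>\kappa\,\phi(\theta c).
\end{equation}

\emph{Step 1: proof of (i).}
In mode $i$ take $R=S=c_iI$, so that ${\bf X}>0$. Choose
\[
\hat C=\hat B_1=-(b+f_ic_i)I,\quad \hat D_1=\hat D_2=\hat B_2=0,\quad U=\nu I,\quad \hat H={\bf B}_0^T+{\bf C}_0 .
\]
Then
\[
{\bf B}_1=\begin{bmatrix}I&f_iI\\ c_iI&-bI\end{bmatrix},\qquad
{\bf C}_1=\begin{bmatrix}c_iI&I\\ -bI&f_iI\end{bmatrix}.
\]
Both diagonal blocks of $\He\{{\bf A}\}+\lambda_0{\bf X}+{\bf B}_1{\bf B}_1^T+{\bf C}_1^T{\bf C}_1$ equal
\[
\left[2a_ic_i-2b(b+f_ic_i)+1+f_i^2+c_i^2+b^2\right]I=-2\epsilon c_i^2I,
\]
and $\hat A$ can be chosen to cancel the off-diagonal blocks. So (\ref{LMI1}) holds when its second block row and column are deleted. In the full matrix, the Schur complement with respect to the block $-2\nu I$ only adds $\frac\nu2D_{12}D_{12}^T$ to the last diagonal block. Hence (\ref{LMI1}) holds for small $\nu>0$, and then (\ref{LMI2}) holds for small $s$. The remaining inequalities in (\ref{RS}) hold because $c_2=\mu c_1$.

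\emph{Step 2: bounds on all storage forms.}
Fix a reset-free controller. Set $p=0$ and multiply all signals by $e^{\lambda_0t/2}$. Mode $i$ becomes a linear system $\dot\xi={\cal A}_i\xi+{\cal B}_iw$ with output $z$, in which the plant coefficient $a_i-\lambda_0/2$ is replaced by $a_i$.

Let ${\cal V}$ be an ${\cal A}_i$-invariant subspace containing ${\rm im}\,{\cal B}_i$. It contains ${\rm im}\,J$, because of the input $w_1$. Call a positive semidefinite quadratic form $Q$ on ${\cal V}$ a \emph{storage form} for mode $i$ if
\begin{equation}
\label{stor}
2Q(\xi,{\cal A}_i\xi+{\cal B}_iw)+\|z\|^2-\|w\|^2\le0\qquad\mbox{for all }\xi\in{\cal V}\mbox{ and all }w,
\end{equation}
where $Q(\cdot,\cdot)$ is the associated bilinear form. Define symmetric matrices $S$ and $X$ by
\[
x^TSx=Q(Jx),\qquad x^TXx=\min\{Q(\xi):\ \xi\in{\cal V},\ J^T\xi=x\}.
\]
The minimum is attained at $\xi=\omega x$ for a linear map $\omega$. Optimality gives $Q(\omega x,\xi)=x^TXJ^T\xi$ for all $\xi\in{\cal V}$. We claim that
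\begin{equation}
\label{pin}
\theta^{-1}I\le c_i^{-1}S\le\theta I,\qquad \theta^{-1}I\le c_iX\le\theta I .
\end{equation}

First take $\xi=Jx$ and $w=(Sx,-bx)$. Then $y=0$, so $u=0$ and $\dot x_k=0$, while $\dot x=-(1+\epsilon)c_ix+Sx$. Since $1+f_i^2-b^2=c_i^2$, inequality (\ref{stor}) gives
\[
S^2-2(1+\epsilon)c_iS+c_i^2I\le0 .
\]
Next take $\xi=\omega x$ and $w=(Xx,f_iXx)$. With $z_2=f_ix+u$ we have
\[
\dot x=-(1+\epsilon)c_ix+(1+f_i^2)Xx+bz_2 .
\]
Whatever $u$ is, $2b\,x^TXz_2+\|z_2\|^2\ge-b^2\|Xx\|^2$. Therefore (\ref{stor}) gives
\[
c_i^2X^2-2(1+\epsilon)c_iX+I\le0 .
\]
The roots of $t^2-2(1+\epsilon)t+1$ are $\theta^{\pm1}$, so (\ref{pin}) follows.

\emph{Step 3: proof of (ii).}
By (\ref{flow}) with $p=0$, the matrices $P_i$ of a quadratic certificate define storage forms on the whole state space. By (\ref{corners}) and (\ref{pin}), $r(P_1)\le\theta c$ and $r(P_2)\ge\mu c/\theta$. With jump factor $\kappa$, Lemma \ref{Lem.W} would give $\phi(\mu c/\theta)\le\kappa\phi(\theta c)$, contrary to (\ref{choice}).

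\emph{Step 4: storage forms from the input-output inequality.}
Suppose the controller has input-output factor $\kappa$. On a finite horizon, any trajectory of the linear loop with $\xi(0)=0$ and piecewise continuous $w$ can be scaled down until no input saturates. By homogeneity, (\ref{IO}) with factor $\kappa$ holds for every such trajectory that has at most one switch.

We use the required supply and available storage of Willems \cite{Wil72}; comparing them across a switch follows an idea in \cite{Hes03}. Let ${\cal R}_i$ be the reachable subspace of $({\cal A}_i,{\cal B}_i)$. For $\xi\in{\cal R}_i$ define
\[
\Pi_i(\xi)=\inf_{\xi(0)=0,\ \xi(T)=\xi}\int_0^T(\|w\|^2-\|z\|^2)\,dt,\qquad
\Lambda_i(\xi)=\sup_{\xi(0)=\xi}\int_0^T(\|z\|^2-\|w\|^2)\,dt,
\]
where the extrema are over $T>0$ and over mode $i$ trajectories of the system in Step 2. Concatenate a trajectory that reaches $\xi$ with one that leaves it, and apply (\ref{IO}). This gives
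\begin{equation}
\label{cross}
0\le\Lambda_i\le\Pi_i\ \mbox{ on }{\cal R}_i,\qquad
\Lambda_j\le\kappa\,\Pi_i\ \mbox{ on }{\cal R}_1\cap{\cal R}_2 .
\end{equation}

In particular, these functions are finite. They are also quadratic forms. Indeed, for fixed $T$ the trajectories form a vector space on which the integral is quadratic, so the extremal values are homogeneous of degree two and obey the parallelogram law. These values are monotone in $T$, since one may first wait at the origin, or continue with $w=0$. The limits $\Pi_i,\Lambda_i$ inherit both properties, and they are nonnegative. By concatenation, both satisfy the integral dissipation inequality along mode $i$. Differentiating it shows that both are storage forms on ${\cal R}_i$, so both obey (\ref{pin}).

\emph{Step 5: proof of (iii).}
Let $S_i,X_i,\omega_i$ be the objects of Step 2 for $Q=\Pi_i$. Write $\omega_iv=(v,L_iv)$, and put
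\[
{\cal E}_i={\rm im}\,J+{\rm im}\,\omega_i=\mathbb{R}^n\times{\rm im}\,L_i\subseteq{\cal R}_i .
\]
We have $\Pi_i(Jx,\omega_iv)=x^TX_iv$, and (\ref{pin}) gives $X_i\le(\theta/c)^2S_i$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{angle}
\Pi_i(Jx+\omega_iv)\ge(1-\theta/c)\left[\Pi_i(Jx)+\Pi_i(\omega_iv)\right].
\end{equation}
The right side is positive for $(x,v)\ne0$. Hence $\Pi_i$ is positive definite on ${\cal E}_i$, and taking $x=-v$ shows that $L_i$ is injective.

Applying (\ref{pin}) to both $\Pi_i$ and $\Lambda_i$ gives $\Lambda_i\ge\theta^{-2}\Pi_i$ at every $Jx$ and every $\omega_iv$. The form $\Pi_i-\Lambda_i$ is positive semidefinite, so by (\ref{angle})
\[
(\Pi_i-\Lambda_i)(Jx+\omega_iv)\le2(1-\theta^{-2})\left[\Pi_i(Jx)+\Pi_i(\omega_iv)\right]\le\delta\,\Pi_i(Jx+\omega_iv).
\]
Together with (\ref{cross}), this shows that
\begin{equation}
\label{comp}
\Pi_j\le\frac{\kappa}{1-\delta}\,\Pi_i\qquad\mbox{on }\
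{\cal E}={\cal E}_1\cap{\cal E}_2=\mathbb{R}^n\times({\rm im}\,L_1\cap{\rm im}\,L_2).
\end{equation}

Now assume $n_k<2n$. The $n$-dimensional subspaces ${\rm im}\,L_1$ and ${\rm im}\,L_2$ of $\mathbb{R}^{n_k}$ then share a nonzero vector, so $\omega_2v\in{\cal E}$ for some $v\ne0$. Choose a basis of their intersection, and let $P_i'$ be the resulting matrix of $\Pi_i$ on ${\cal E}$. Restriction to ${\cal E}$ keeps $S_1$ and cannot decrease the minimum in (\ref{corners}). Thus $r(P_1')\le\theta c$ by (\ref{pin}). On the other hand,
\[
r(P_2')^2\ge\frac{\Pi_2(Jv)}{\Pi_2(\omega_2v)}\ge\left(\frac{\mu c}{\theta}\right)^2 .
\]
Lemma \ref{Lem.W} and (\ref{comp}) give $(1-\delta)\phi(\mu c/\theta)\le\kappa\phi(\theta c)$, contrary to (\ref{choice}).
\end{proof}

Table \ref{Tab} collects the results for two modes. Orders not covered directly by Theorems \ref{Thm1} and \ref{Thm3} are obtained by padding. The entries equal to $\mu$ are also optimal: evaluating (\ref{cross}) at $Jx$ and using (\ref{pin}) gives $\kappa\ge\mu/\theta^2$ at every order, and $\theta$ can be arbitrarily close to $1$.

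\begin{table}[htb]
\caption{Smallest factor that reset-free controllers can guarantee over all two-mode plants of order $n$ for which (\ref{RS}) is feasible.}
\label{Tab}
\begin{center}
\begin{tabular}{lccc}\hline\hline
Controller order & Quadratic & Piecewise quadratic & Input-output\\ \hline
$n\le n_k<2n$ & $\mu+\sqrt{\mu^2-1}$ & $\mu+\sqrt{\mu^2-1}$ & $\mu+\sqrt{\mu^2-1}$\\
$n_k\ge2n$ & $\mu+\sqrt{\mu^2-1}$ & $\mu$ & $\mu$\\ \hline\hline
\end{tabular}
\end{center}
\end{table}

For the values $\lambda_0=0.1$ and $\mu=4$ used in \cite{WuY26}, the dwell-time bound with resets is $13.86$ seconds. Deleting the resets as in Theorem \ref{Thm1} gives a jump factor of at most $4+\sqrt{15}\approx7.87$, which corresponds to about $20.63$ seconds. Doubling the order as in Theorem \ref{Thm3} restores $13.86$ seconds. In relative terms resets matter most when $\mu$ is near $1$, since ${\rm arccosh}(\mu)/\ln(\mu)\to\infty$ as $\mu\downarrow1$.

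\begin{remark}
Theorem \ref{Thm4} concerns controllers of the form (\ref{ctrl}) and the weighted performance requirement at fixed $\lambda_0$ and $\gamma$. It is not a lower bound on the dwell time needed for stability alone.
\end{remark}

\section{Conclusions}
\label{Sec.Con}

This paper has quantified the benefit of linear controller state resets in output-feedback synthesis for saturated ADT switched systems. At plant order, removing the resets raises the jump factor from $\mu$ to at most $\mu+\sqrt{\mu^2-1}$, and this bound is sharp. At order $N_pn$, reset-free synthesis with quadratic certificates is an exact LMI problem, and higher orders give no further improvement. At the same order, piecewise quadratic certificates recover the factor $\mu$, at the cost of fast controller dynamics.

For two modes, the smallest order at which removal is always lossless is $2n$. For more modes, the results place this order between $2n$ and $N_pn$, where the lower bound follows by repeating a mode of (\ref{ex}). Its exact value is left open.

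\end{document}
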